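# Memory Limits of Adaptive Low-rank Matrix Completion under Slow Adversarial Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*—An $M\times N$ matrix of rank at most $r$, with $4r\le M\le N$, moves by at most $\alpha$ per step within a bounded set. Each entry is observed with probability $\rho$ in Gaussian noise of variance $\sigma^2$. The drift may react to past observations and to the past random choices of the filter. This paper determines how accurately the matrix can be tracked with $S$ bits of memory. For slow drift ($\alpha\le\rho\sigma N^{-4}$), and for $S$ large enough to hold a few rank-$r$ matrices, the minimax mean-square error is, up to a logarithmic factor,**
$$\left[\frac{\alpha\sigma^2}{\rho}\,rN\max\left\{1,\sqrt{\frac{M^{5/3}N^{1/3}}{S}}\right\}\right]^{2/3}.$$
**In particular, optimal tracking of a square rank-one matrix requires quadratic memory. The lower bound places no restriction on computation. The upper bound is attained by a subspace filter with two time scales.**

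***Index Terms*—Adaptive filtering, low-rank matrix completion, memory lower bounds, optimal transport**

## I. Introduction

An adaptive filter discards each measurement after use and carries only a small state forward. Tripathi, Mohan and Rajawat [1] brought this principle to matrix completion. In their model, a low-rank matrix drifts slowly, and possibly adversarially, while random subsets of its entries are measured in noise. They proposed three recursions of least mean square (LMS) type and bounded their tracking errors. These bounds involve the total noise energy of a measurement, and so grow with the ambient dimension $MN$.

Low rank promises two savings. The error should be governed by the roughly $rN$ degrees of freedom, and so should the storage. This paper asks whether a filter can have both.

When the drift is slow and can react to the state of the filter, the answer is in general no. A filter with $S$ bits behaves at best as if it were tracking
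$$d(S)=rN\max\{1,\sqrt{S_\star/S}\},\qquad S_\star=M^{5/3}N^{1/3},\tag{1}$$
free parameters. Conversely, $d(S)$ is attained with $O(S)$ words of logarithmic length. The critical memory $S_\star$ does not depend on the rank. For $M<N$ it lies strictly between the size $M^2$ of the Gram matrix and the size $MN$ of the matrix itself.

The loss occurs when a new component appears. A small state can extract only a little information about this component from a short stretch of data, and the filter must amplify that information repeatedly. A small motion of the matrix erases it before it can be amplified. The lower bound constructs such a motion for every filter by optimal transport.

Sec. I-A reviews related work, and Sec. II states the model. Sec. III presents the lower bound, the filter and the resulting trade-off. Sec. IV concludes. All proofs are in the appendices.

### A. Related Work

Dynamic matrix recovery by pooling nearby observations is analyzed in [2], [3], and subspace tracking from incomplete columns in [4]. These works give no lower bounds on memory. The exponent $2/3$ is the familiar balance between lag and noise; see, e.g., [5]. Memory-limited algorithms for static problems include the block and noisy power methods [6], [7] and streaming matrix completion [8]. The filter proposed here builds on [6], [7].

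Memory lower bounds for statistical problems were developed in [9], [10]. Closest to the present setting, Dudeja and Hsu [11] bound the product of sample size, passes and memory in tensor PCA. For matrices, their bound gives no polynomial penalty once a single vector fits in memory. Garg *et al.* [12] treat sparse planted structures. Price and Xun [13] prove quadratic space bounds for PCA when the data vectors themselves are adversarial. Here the noise and sampling are random, and the adversary controls only a slow drift. Simchowitz, El Alaoui and Recht [14] bound the growth of information about a spike for algorithms restricted to matrix-vector queries.

An adversary that sees the state of an algorithm is called white-box in the streaming literature [15], [16]. Two tools used below are known in essence. Lemma 1 is a version of the Fisher information and chi-square contraction bounds of [17], [18]. Lemma 2 combines concentration of measure [19] with Strassen's theorem [20]. The contributions of this paper are the drift that erases the filter's information, its analysis on two time scales, and a filter that matches it.

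The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$, and $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. The entrywise product is $\odot$ and the pseudoinverse is $X^\dagger$. The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $N$ exceeds an absolute constant, and $o(1)$ tends to zero as $N\to\infty$, uniformly in the other parameters.

## II. Problem Formulation and Background

Let $r\le M\le N$. At time $t\ge1$ the filter receives $J_t$ and $J_t\odot(X_t+E_t)$. A filter with $S$ bits of memory has the form
$$A_{t+1}=\phi_t\big(A_t,\,J_t,\,J_t\odot(X_t+E_t),\,\xi_t\big)\in\{0,1\}^S,\qquad \hat X_t=\psi_t(A_t).$$
Here $\xi_t$ is a fresh random seed, and $\phi_t,\psi_t$ are arbitrary measurable maps that may depend on all problem parameters. The assumptions are as follows.

**A1.** The masks $J_t$ have i.i.d. Bernoulli($\rho$) entries, independently over time, with $0<\rho\le1$.

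**A2.** The noise matrices $E_t$ have i.i.d. $\mathcal N(0,\sigma^2)$ entries, independently over time and of the masks.

**A3.** For every $t$, $\operatorname{rank}X_t\le r$, $\|X_t\|_F\le R$ and $\|X_{t+1}-X_t\|_F\le\alpha$. The matrix $X_t$ may depend on $(J_s,E_s,\xi_s)_{s<t}$ and on independent randomness.

This is the model of [1] with independent sampling, Gaussian noise and a norm bound, without which no finite state could suffice. Unlike in [1], $\sigma^2$ is the variance per entry. No incoherence or condition number assumption is made. For deterministic filters, such as those of [1], the last sentence of (A3) says only that the drift is causal.

The minimax tracking mean-square error (MSE) is
$$\mathcal R(S)=\inf_{S\text{-bit filters}}\ \limsup_{t\to\infty}\ \sup_{\text{drifts obeying (A3)}}\mathbb E\|\hat X_t-X_t\|_F^2 .$$
With $d(S)$ as in (1), define
$$\varepsilon(S)=\big(\alpha\sigma^2d(S)/\rho\big)^{1/3},\qquad m=\lceil(N/M)^{1/3}\rceil .$$
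Note that $N/M\le m^3\le8N/M$ and $Mm\le2N$.

## III. Main Results

### A. A Lower Bound for All Filters

The following theorem is proved in Appendices B and C.

**Theorem 1.** *Assume (A1)–(A3). Let $S\ge rN\log N$ and $\varepsilon=\varepsilon(S)\le R$. Suppose that either*

*(i) $\varepsilon^2\le\sigma^2/(N\log N)$, or*

*(ii) $M=N$ and $\varepsilon^2\le\sigma^2rN/\log N$.*

*Then for every $S$-bit filter and every sufficiently large $t$, some drift obeying (A3) gives*
$$\mathbb E\|\hat X_t-X_t\|_F^2\ge c\,\varepsilon^2 .$$

Both conditions require the drift to be slow. Condition (ii) is much weaker than (i). It asks only that $\varepsilon^2$ be a logarithmic factor below $\sigma^2rN$, the error of denoising one fully observed matrix.

The drift in the proof reads only the state $A_t$, and only at the ends of blocks. If the state of a filter is its published estimate, watching that estimate is therefore enough.

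The exponents in (1) have the following informal explanation. Let the matrix be proportional to $UV^T$, and measure time in units of signal-to-noise ratio. Let $I_U$ be the information that the state holds about $U$, and $I_V$ its information about $V$ given $U$. Then $I_U$ grows at a rate of at most about $MI_V$. While $I_U\lesssim rS/N$, the information $I_V$ grows at a rate of about $rS$.

Suppose that the drift erases $I_V$ at intervals $\tau_1$ and $I_U$ at intervals $\tau_2$. It keeps control if $\tau_1\tau_2\lesssim1/(MN)$. The two erasures require speeds proportional to $\sqrt{MrS/\tau_1}$ and $\sqrt{rS}/\tau_2$. These balance when $\tau_2/\tau_1\approx m$, which leads to (1).

### B. The Two-scale Subspace Filter

The same two time scales suggest an algorithm. Let
$$\Delta_t=\rho^{-1}J_t\odot(X_t+E_t-\hat X_t)$$
be the normalized LMS error. Write $\operatorname{avg}(\,\cdot\,;n)$ for a running average over the next $n$ time steps. For $Y\in\mathbb R^{M\times k}$, let $\operatorname{orth}(Y)$ have $k$ orthonormal columns whose span contains that of $Y$. Let $\operatorname{proj}$ return a nearest matrix of rank at most $r$ and Frobenius norm at most $R$.

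---

**Algorithm 1:** The two-scale subspace filter

**Parameters:** width $k$, window lengths $B$ and $B'$, and $L=\lceil\log_2\sqrt{M/k}\rceil$.

**Result:** $\hat X_t$, the current value of $\hat X$. Initially $\hat X=0$.

**Repeat** the following epoch:

1. Draw a standard Gaussian $Y\in\mathbb R^{M\times k}$.
2. For stages $b=1,\dots,L$: set $Q=\operatorname{orth}(Y)$, reset $Y=0$, and perform the following pair of updates $m$ times:
$$W\leftarrow\operatorname{avg}(\Delta_t^TQ;\,b^4B),\qquad Y\leftarrow Y+m^{-1}\operatorname{avg}(\Delta_tW;\,b^4B).$$
3. Set $Q=\operatorname{orth}(Y)$ and $W\leftarrow\operatorname{avg}(\Delta_t^TQ;B')$. Let $\hat V$ hold the $2r$ leading left singular vectors of $W$.
4. Update $\hat X\leftarrow\operatorname{proj}\big(\hat X+\operatorname{avg}(\Delta_t\hat V;B')\,\hat V^T\big)$.

---

The filter uses $O(k)$ arithmetic operations per observed entry, and one factorization of a $k$-column array per stage. The long array $W$ is discarded after every use, before the drift can correlate strongly with the noise in it. The short array $Y$ accumulates $m$ times longer. The next theorem is proved in Appendix D.

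**Theorem 2.** *Assume (A1)–(A3). Let $4r\le k\le M$, put $\varepsilon=\varepsilon(Nk)$, and suppose that $\varepsilon^2\le\sigma^2/(N\log N)$. Choose*
$$B=\left\lceil\frac{\sigma^2rMm}{\rho\varepsilon^2}\right\rceil,\qquad B'=\left\lceil\frac{\sigma^2rN}{\rho\varepsilon^2}\right\rceil,\qquad w=\left\lceil C\log\frac{N(R+\sigma)}{\alpha\rho}\right\rceil .$$
*Algorithm 1, with its stored arrays rounded, uses at most $Nkw$ bits. For every drift obeying (A3) and every $t\ge1$,*
$$\|\hat X_t-X_t\|_{L^2}\le2R\,e^{-c\alpha t/\varepsilon}+C\varepsilon .$$

The first term describes how the initial condition is forgotten. The second is the steady-state error.

### C. The Trade-off Between Memory and Accuracy

**Corollary 1.** *Assume (A1)–(A3), with $4r\le M$, $\alpha\le\rho\sigma N^{-4}$, $S\ge4rNw$ and $R\ge\varepsilon(S)$. Then*
$$c\,\varepsilon(S)^2\le\mathcal R(S)\le C\,\varepsilon(S/w)^2\le C\,w^{1/3}\varepsilon(S)^2 .$$

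*Proof:* For $S'\ge rN$ we have $d(S')\le N^2$, and hence $\varepsilon(S')^2\le\sigma^2N^{-4/3}$. Apply Theorem 1, and Theorem 2 with $k=\min\{M,\lfloor S/(Nw)\rfloor\}$. Since $S_\star\le MN$, this choice gives $d(Nk)\le\sqrt2\,d(S/w)$. ∎

In this regime, the degrees-of-freedom error $(\alpha\sigma^2rN/\rho)^{2/3}$ requires $\Omega(S_\star)$ bits and is attained with $O((S_\star+rN)w)$ bits.

Consider now a filter that stores only a few rank-$r$ matrices, and ignore powers of $w$. For square matrices its best effective dimension is $\sqrt r\,N^{3/2}$, the geometric mean of $rN$ and $N^2$. Its MSE therefore exceeds the optimum by a factor of $(N/r)^{1/3}$, whatever update rule it uses. For rectangular matrices the penalty disappears precisely when $N\gtrsim M^{5/2}r^{-3/2}$.

## IV. Conclusion

Under slow drift that can react to the filter, low rank reduces the tracking error fully only if about $M^{5/3}N^{1/3}$ bits are available. With less memory, the minimax MSE scales as $S^{-1/3}$, and a two-scale subspace filter attains this law. The bounds differ by at most a constant times $w^{1/3}$. They are not shown to match for fast drift. The memory-dependent lower bound does not cover drift that is fixed in advance, or filters whose randomness is secret.

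## Appendix A: Preliminaries

Call a law $\lambda$-log-concave if it has density $e^{-\varphi}$ on a convex set, with $\nabla^2\varphi\succeq\lambda I$ there. Such a law satisfies the Poincaré inequality $\operatorname{Var}f\le\lambda^{-1}\mathbb E\|\nabla f\|^2$. When $\lambda=1$, for every 1-Lipschitz $f$ and every Borel set $\mathcal G$ [19],
$$\mathbb Ee^{u(f-\mathbb Ef)}\le e^{u^2/2},\qquad \mathbb Ee^{\operatorname{dist}(\cdot,\mathcal G)^2/4}\le1/\Pr(\mathcal G).\tag{2}$$

Let $G$ be an $n\times n'$ standard Gaussian matrix with $n'\le n$. Its largest singular value exceeds $\sqrt n+\sqrt{n'}+u$ with probability at most $e^{-u^2/2}$. Its smallest falls below $\sqrt n-\sqrt{n'}-u$ with at most the same probability [21].

For $n\ge\max\{r,2\}$, let $\pi_n$ be the standard Gaussian law on $\mathbb R^{n\times r}$ conditioned on $\|\cdot\|_2\le4\sqrt n$. This law is 1-log-concave. By symmetry its entries are centered and uncorrelated. Their common variance is at most $1$ and at least $1-\sqrt{3e^{-2n}}\ge1/2$. Thus, for independent $U\sim\pi_M$ and $V\sim\pi_N$, the entries of $UV^T$ are centered and uncorrelated, with variance in $[r/4,r]$.

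Let $D_2(\mathbb P\|\mathbb Q)=\log\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2$. This divergence does not increase under a common Markov kernel. It increases by at most $x$ under two kernels whose divergence is at most $x$ at every input. By Cauchy–Schwarz,
$$\mathbb E_{\mathbb P}f\le e^{D_2(\mathbb P\|\mathbb Q)/2}\,(\mathbb E_{\mathbb Q}f^2)^{1/2}.\tag{3}$$

**Lemma 1.** *Let a Markov kernel map $Y\sim\mathcal N(x,I)$ to an element of $\{0,1\}^S$, with law $p_x$. There is an operator $0\preceq\mathcal P\preceq I$, depending only on the kernel, such that $\operatorname{tr}\mathcal P^2\le2S$ and*
$$D_2(p_x\|p_0)\le2\|\mathcal Px\|^2+2\|x\|^4\qquad\text{whenever }\|x\|\le1 .$$

*Proof:* Take expectations under $x=0$. Let $z$ be the output, $v_z=\mathbb E[Y|z]$ and $\mathcal P^2=\mathbb E\,v_zv_z^T\preceq I$. Jensen's inequality gives
$$e^{\|v_z\|^2}\le\mathbb E[e^{\langle v_z,Y\rangle}|z]\le e^{\|v_z\|^2/2}/p_0(z).$$
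Hence $\operatorname{tr}\mathcal P^2\le2\,\mathbb E\log(1/p_0(z))\le2S$.

The likelihood ratio of $Y$ equals $1+\langle x,Y\rangle+\zeta$, where $\mathbb E\zeta^2=e^{\|x\|^2}-1-\|x\|^2\le\|x\|^4$. So $p_x(z)/p_0(z)-1=\langle x,v_z\rangle+\mathbb E[\zeta|z]$. Squaring and averaging proves the claim. ∎

**Lemma 2.** *Let $\pi$ be 1-log-concave, let $W$ have conditional density $g_Z$ with respect to $\pi$ given $Z$, and let $x>0$. There is a Markov kernel producing $W^+$ from $(Z,W)$ such that $W^+\sim\pi$ is independent of $Z$ and*
$$\mathbb P(\|W^+-W\|>5\sqrt x)\le\mathbb P(g_Z(W)>e^{3x})+e^{-x}.$$
*The right side is at most $2e^{-x}$ if $D_2(\mathbb P\|\mathbb Q)\le x$ for some law $\mathbb Q$ of $(Z,W)$ under which $W\sim\pi$ is independent of $Z$.*

*Proof:* Strassen's theorem [20] gives a coupling of $\nu$ and $\pi$ whose distance exceeds $u$ with probability at most $p$, provided that $\nu(\mathcal G)\le\pi(\mathcal G^u)+p$ for all closed $\mathcal G$. Here $\mathcal G^u$ is the closed $u$-neighborhood.

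Fix $z$, and take $\nu=g_z\pi$, $u=5\sqrt x$ and $p=\nu(g_z>e^{3x})+e^{-x}$. If $\pi(\mathcal G)\le e^{-4x}$, then $\nu(\mathcal G)\le p$. Otherwise (2) gives $\pi(\mathcal G^u)\ge1-e^{-x}$. The condition holds in both cases.

The admissible couplings form a nonempty compact set for each $z$, so they can be selected measurably. Their second marginal is always $\pi$, which gives independence. The last statement follows from (3) and $\mathbb Q(g_Z(W)>e^{3x})\le e^{-3x}$. ∎

## Appendix B: Lower Bound for General Shapes

*Proof of Theorem 1 under (i):* Let $c_0$ be a small absolute constant.

First suppose that $S>c_0S_\star$. Put $\varepsilon_0=(\alpha\sigma^2rN/\rho)^{1/3}$, so that $c\varepsilon\le\varepsilon_0\le\varepsilon$. Either (i) or (ii) implies $\varepsilon_0\ge\alpha$. Fill the first $r$ rows with independent random signs. Raise their amplitude linearly from $0$ to $\varepsilon_0/(4\sqrt{rN})$ during the last $\lceil\varepsilon_0/\alpha\rceil$ steps.

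Changing one sign changes the law of all the data by at most $1/4$ in Kullback–Leibler divergence. The two-point bound, applied to each entry, gives an MSE of at least $c\varepsilon_0^2$. From now on let $S\le c_0S_\star$, which implies $M\ge2$.

*Step 1: The trajectory.* Absolute constants $C_1$ (large), $\theta$ (small) and $C_2$ (large) will be chosen in that order. Set $n_1=rMN$ and
$$\kappa=\frac{10rS}N,\qquad\gamma^2=\frac{\theta m}{Nn_1},\qquad n_0=\left\lceil\frac{C_2\sigma^2rMm}{\rho n_1\varepsilon^2}\right\rceil,\qquad a^2=\frac{\gamma^2\sigma^2}{2\rho n_0}.\tag{4}$$
Then $\kappa\ge10\log N$, and (i) gives $\rho n_0\ge30\log N$. The quantity $\bar\varepsilon=a\sqrt{rMN}$ satisfies $\theta\varepsilon^2/(4C_2)\le\bar\varepsilon^2\le\theta\varepsilon^2/(2C_2)$.

A *frame* consists of $n_0$ time steps, a *short block* of $n_1$ frames, and a *long block* of $m$ short blocks. The matrix is zero until $N$ long blocks before the target time. Afterwards $X_t=a_tU_tV_t^T$, where $a_t$ rises linearly from $0$ to $a$.

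Over each long block, $U_t$ moves linearly from the previous target $U^-$ to a new target $U$. Over each short block, $V_t$ moves likewise from $V^-$ to $V$. Initially $U^-=U\sim\pi_M$ and $V^-=V\sim\pi_N$ are drawn independently. Later targets lie in the supports of these laws, and are drawn by kernels constructed in Step 2. If a draw violates
$$\|U-U^-\|_F\le10\sqrt\kappa,\qquad\|V-V^-\|_F\le10\sqrt{m\kappa},\tag{5}$$
the matrix stops moving for good.

The rank is at most $r$, and $\|X_t\|_F\le16\bar\varepsilon\le R$. Each step has Frobenius norm at most
$$\frac a{n_0n_1}\left(\frac{16\sqrt{rMN}}{Nm}+\frac{40\sqrt{N\kappa}}m+40\sqrt{Mm\kappa}\right)\le\frac{Ca\sqrt{rS}}{mn_0n_1}\le\frac{C\rho\varepsilon^3\sqrt S}{C_2\sigma^2rM^{3/2}N^{1/2}m^2}.$$
Since $rM^{3/2}N^{1/2}m^2/\sqrt S\ge d(S)$, this is at most $C\alpha/C_2\le\alpha$. Thus (A3) holds.

Next, each frame is reduced to one Gaussian observation. Write
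$$\mathbf U=\begin{bmatrix}U\\U^-\end{bmatrix},\quad\mathbf V=\begin{bmatrix}V\\V^-\end{bmatrix},\quad\mathbf F=\mathbf U\mathbf V^T,\quad\mathbf F_0=\begin{bmatrix}U\\U\end{bmatrix}\begin{bmatrix}V\\V\end{bmatrix}^T.$$
By (5),
$$\|\mathbf F\|_F\le F_{\max}:=32\sqrt{rMN},\qquad\|\mathbf F-\mathbf F_0\|_F\le C\sqrt{N\kappa}.\tag{6}$$

Except with probability $N^2e^{-\rho n_0/3}\le N^{-8}$, no entry is sampled more than $2\rho n_0$ times in a frame. Fix such masks and a position $(i,j)$. Let $f\in\mathbb R^4$ collect the $(i,j)$ entries of the four blocks of $\mathbf F$.

Each $X_t$ is $a_t$ times a deterministic convex combination of these blocks. Hence the measurements at $(i,j)$, divided by $\sigma$, have law $\mathcal N(\Psi f,I)$ for a known matrix $\Psi$ with $\|\Psi\|_2^2\le2\rho n_0a^2/\sigma^2=\gamma^2$. They can be simulated from $y\sim\mathcal N(\gamma f,I)$ by adding independent $\mathcal N(0,I-\gamma^{-2}\Psi\Psi^T)$ noise to $\gamma^{-1}\Psi y$.

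Therefore, up to total variation $N^{-8}$, the state $A'$ after a frame is produced by a fixed kernel from the preceding state $A$ and
$$Y=\gamma\mathbf F+G,$$
where $G$ is standard Gaussian. Let $\mathcal P$ be the operator given by Lemma 1 for this kernel. It depends only on $A$ and on the index of the frame.

*Step 2: An auxiliary process.* Define, frame by frame, a process with law $\mathbb P$ that uses these kernels with input $\gamma\mathbf F''+G$, where
$$\mathbf F'=\mathbf F\,1\{\|\mathcal P\mathbf F\|_F\le C_1\sqrt{N\kappa}\},$$
$$\mathbf F''=\mathbf F'\,1\{\|\mathbb E[\mathbf F'|\mathbf U,A]\|_F\le C_1\sqrt{Mm\kappa}\}.$$
The conditional expectation is taken in the auxiliary process itself. If a new target violates (5), this process sets the previous target equal to the new one and continues. Thus (5) and (6) always hold.

The following properties are maintained by induction.

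- At the start of a long block, $U\sim\pi_M$ is independent of $A$.
- At the start of a short block, $V\sim\pi_N$ is independent of $(\mathbf U,A)$.

Let $\mathbb Q_V$ be the law that $(\mathbf U,\mathbf V,A)$ would have if the input had been pure noise since the start of the current short block. Under $\mathbb Q_V$, the factor $V$ remains independent of $(\mathbf U,A)$. Similarly, let $\mathbb Q_U$ be the law of $(\mathbf U,A)$ with pure noise since the start of the current long block. Under $\mathbb Q_U$, the factor $U$ remains independent of $A$. Below, each is compared with the corresponding marginal of $\mathbb P$.

By (4), $\gamma^2F_{\max}^2=1024\,\theta m/N\le1$ and $mn_1\gamma^4F_{\max}^4\le C\theta^2r\le C\theta^2\kappa$. Apply Lemma 1 in each frame, conditionally on $(\mathbf U,\mathbf V,A)$. For small $\theta$, throughout a short block,
$$D_2(\mathbb P\|\mathbb Q_V)\le2n_1\gamma^2C_1^2N\kappa+C\theta^2\kappa\le m\kappa.\tag{7}$$

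Given only $(\mathbf U,A)$, the input is a Gaussian mixture. If $\mathbf F_1'',\mathbf F_2''$ are conditionally independent copies of $\mathbf F''$, its divergence from pure noise is
$$\log\mathbb E\big[e^{\gamma^2\langle\mathbf F_1'',\mathbf F_2''\rangle}\,\big|\,\mathbf U,A\big]\le\gamma^2\|\mathbb E[\mathbf F''|\mathbf U,A]\|_F^2+\gamma^4F_{\max}^4 .$$
This uses $e^u\le1+u+u^2$ for $|u|\le1$. The second truncation depends only on $(\mathbf U,A)$, so it bounds the conditional mean surely. Hence, throughout a long block,
$$D_2(\mathbb P\|\mathbb Q_U)\le mn_1\gamma^2C_1^2Mm\kappa+C\theta^2\kappa\le(8C_1^2\theta+C\theta^2)\kappa\le\kappa.\tag{8}$$

At the end of a short block, draw the next target $V^+$ by Lemma 2 with $Z=(\mathbf U,A)$ and $x=m\kappa$. At the end of a long block, also draw $U^+$ by Lemma 2 with $Z=A$ and $x=\kappa$, using independent randomization. Then $U^+$ is independent of $A$, and $V^+$ is independent of $(\mathbf U,A,U^+)$. This completes the induction. By (7) and (8), each draw violates (5) with probability at most $2e^{-\kappa}$.

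*Step 3: The truncations rarely act.* For fixed $A$, put
$$f(U,V)=\|\mathcal P\mathbf F_0\|_F,\qquad h(U)=\Big(\int f(U,V)^2\,d\pi_N(V)\Big)^{1/2}.$$
The function $f$ is $8\sqrt M$-Lipschitz in $V$. The function $h$ is a seminorm bounded by $2\sqrt N\|U\|_F$, so it is $2\sqrt N$-Lipschitz. Under $\pi_M\otimes\pi_N$ the covariance of $\mathbf F_0$ is at most $4rI$. Therefore $\int h^2d\pi_M\le8rS\le N\kappa$.

By (2),
$$\mathbb Q_U\big(h>\sqrt{N\kappa}+2\sqrt{6N\kappa}\big)\le e^{-3\kappa},\qquad\mathbb Q_V\big(f>h+8\sqrt{6Mm\kappa}\big)\le e^{-3m\kappa}.$$
By (3), (7) and (8), each event has $\mathbb P$-probability at most $e^{-\kappa}$. With (6) and $Mm\le2N$, this gives $\mathbb P(\mathbf F'\ne\mathbf F)\le2e^{-\kappa}$ for an absolute $C_1$.

Next let $\bar V=\mathbb E[V|\mathbf U,A]$. Its direction $\bar V/\|\bar V\|_F$, taken as zero if $\bar V=0$, is a function of $(\mathbf U,A)$. Jensen's inequality, followed by (3), (7) and (2), gives for $u>0$
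$$\mathbb Ee^{u\|\bar V\|_F}\le\mathbb Ee^{u\langle V,\bar V/\|\bar V\|_F\rangle}\le e^{m\kappa/2+u^2}.$$
Taking $u=\sqrt{m\kappa}$ shows that $\|\bar V\|_F\le3\sqrt{m\kappa}$ except with probability $e^{-\kappa}$. On that event, (5) yields
$$\|\mathbb E[\mathbf F|\mathbf U,A]\|_F\le\|\mathbf U\|_2\big(2\|\bar V\|_F+10\sqrt{m\kappa}\big)\le C\sqrt{Mm\kappa}.$$
By Markov's inequality, $\|\mathbb E[\mathbf F-\mathbf F'|\mathbf U,A]\|_F\le1$ except with probability $2F_{\max}e^{-\kappa}$. Hence $\mathbb P(\mathbf F''\ne\mathbf F)\le CN^{-8}$ in every frame. The choice of $C_1$ did not depend on $\theta$.

*Step 4: The error.* The actual drift applies the kernels of Step 2 to the actual state of the filter. Couple the actual and auxiliary processes until a mask is exceptional, a truncation acts, or a draw violates (5). There are at most $N^5$ frames, so with probability $1-o(1)$ none of these occurs. This includes the final draws $U^+,V^+$ at the target time $t$.

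We may assume that $\|\hat X_t\|_F\le16\bar\varepsilon$, since projection onto this ball cannot increase the error. In the auxiliary process, $(U^+,V^+)\sim\pi_M\otimes\pi_N$ is independent of the state. Therefore
$$\|\hat X_t-aU^+V^{+T}\|_{L^2}\ge\bar\varepsilon/2.$$
When the coupling succeeds, $X_t=aUV^T$ lies within $Ca\sqrt{N\kappa}\le C\sqrt{c_0}\,\bar\varepsilon$ of $aU^+V^{+T}$, because $S\le c_0MN$. So in the actual process
$$\|\hat X_t-X_t\|_{L^2}\ge\big(\tfrac12-o(1)-C\sqrt{c_0}\big)\bar\varepsilon\ge c\varepsilon .\qquad∎$$

## Appendix C: Lower Bound for Square Matrices

*Proof of Theorem 1 under (ii):* The case $S>c_0S_\star$ was covered above. Otherwise, take $m=n_1=1$ in (4). Condition (ii) then gives $\rho n_0\ge30\log N$, and Steps 1 and 4 are unchanged.

The auxiliary process now has no truncations. After each frame, resample $W=(U,V)$ jointly by Lemma 2, with $Z=A'$, $\pi=\pi_N\otimes\pi_N$ and $x=4\kappa$. Thus $W\sim\pi$ is independent of $A$ at the start of every frame. Let $g_z$ be the density of $W$ given $A'=z$. Since there are $N$ frames, it suffices to prove
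$$\mathbb P(g_{A'}(W)>e^{12\kappa})\le e^{-\kappa}+e^{-N/2}.\tag{9}$$

Let $\mathbb Q$ be the law obtained by replacing $\mathbf F$ with $\mathbf F_0$ in the current frame. By (6), $D_2(\mathbb P\|\mathbb Q)\le C\theta\kappa\le\kappa$.

Put $\vartheta=2\sqrt\theta$ and $F(W)=UV^T/\sqrt N$, and let $\bar Y$ be half the sum of the four blocks of $Y$. Under $\mathbb Q$, we have $\bar Y=\vartheta F(W)+\bar G$ with $\bar G$ standard Gaussian. By sufficiency, the law of $W$ given $(A,Y,A')$ is then $\mu_{\bar Y}$, where
$$d\mu_y=\exp\big(\vartheta\langle y,F\rangle-\vartheta^2\|F\|_F^2/2-\Lambda(y)\big)\,d\pi$$
and $\Lambda$ is the normalizer. For small $\theta$, the set $\mathcal T=\{y:\|y\|_2\le4\sqrt N\}$ contains $\bar Y$ except with probability $e^{-N/2}$, under both $\mathbb P$ and $\mathbb Q$.

Suppose that $\|y\|_2\le12\sqrt N$. The second derivative of $\frac12\|y-\vartheta F\|_F^2$ in a direction $(\dot U,\dot V)$ is at least
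$$-2\vartheta N^{-1/2}\langle y-\vartheta F,\dot U\dot V^T\rangle\ge-13\vartheta(\|\dot U\|_F^2+\|\dot V\|_F^2).$$
So $\mu_y$ is $\frac12$-log-concave. It is also symmetric under $W\mapsto-W$, hence centered, and its covariance is at most $2I$. For any matrix $K$, the Poincaré inequality gives
$$\nabla^2\Lambda(y)[K,K]=\vartheta^2\operatorname{Var}_{\mu_y}\langle K,F\rangle\le\frac{2\vartheta^2}N\mathbb E_{\mu_y}\big(\|KV\|_F^2+\|K^TU\|_F^2\big)\le2\beta\|K\|_F^2,$$
where $\beta=4\vartheta^2r/N$. Consequently, for $y,y'\in\mathcal T$,
$$D_2(\mu_y\|\mu_{y'})=\Lambda(2y-y')-2\Lambda(y)+\Lambda(y')\le2\beta\|y-y'\|_F^2.\tag{10}$$

Let $\mathcal G_z=\{y\in\mathcal T:\int g_z\,d\mu_y\le4\}$. Since $\mathbb E_{\mathbb Q}\mu_{\bar Y}=\pi$, Markov's inequality gives $\mathbb Q(\bar Y\in\mathcal G_z)\ge1/2$. The map $(W,\bar G)\mapsto\bar Y$ is $\sqrt2$-Lipschitz. Hence (2) gives $\mathbb E_{\mathbb Q}e^{\operatorname{dist}(\bar Y,\mathcal G_z)^2/8}\le2$.

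For $y\in\mathcal T$, (3) and (10) give $\int\sqrt{g_z}\,d\mu_y\le2e^{\beta\operatorname{dist}(y,\mathcal G_z)^2}$. Bounding a maximum by a sum and applying Jensen's inequality, with $8\beta\le1$, we obtain
$$\mathbb E_{\mathbb Q}\Big[1\{\bar Y\in\mathcal T\}\sqrt{g_{A'}(W)}\Big]\le2\,\mathbb E_{\mathbb Q}\max_ze^{\beta\operatorname{dist}(\bar Y,\mathcal G_z)^2}\le2\,(2^{S+1})^{8\beta}\le2e^\kappa .$$
Thus $\mathbb Q(\bar Y\in\mathcal T,\ g_{A'}(W)>e^{12\kappa})\le2e^{-5\kappa}$. Now (3) yields (9). ∎

## Appendix D: Analysis of the Two-scale Filter

Let $H$ be a matrix with $M$ rows, and let $P$ project onto its column space. For a subspace $\mathcal Q\subseteq\mathbb R^M$, define
$$e(\mathcal Q,\ell)=\min\{\|H-T^TH\|_F:\ \operatorname{col}T\subseteq\mathcal Q,\ \|T\|_2\le\ell\}.$$
This depends on $H$ only through $HH^T$. Replacing $T$ by $TP$ shows that some minimizer has rank at most $\operatorname{rank}H$.

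**Lemma 3.** *If $\Gamma$ has the same size as $H$, $\operatorname{col}\Gamma\subseteq\mathcal Q$ and $\ell\ge2$, then*
$$e(\mathcal Q,\ell)\le\|H-P\Gamma\|_F+2\ell^{-1}\|(I-P)\Gamma\|_F .$$

*Proof:* Let $\Pi$ project onto the positive eigenspace of $\ell^2\Gamma^TP\Gamma-\Gamma^T\Gamma$, and put $T=\Gamma(P\Gamma\Pi)^\dagger$. On the range of $\Pi$ we have $\|\Gamma x\|\le\ell\|P\Gamma x\|$, so $\|T\|_2\le\ell$. Moreover, $PT$ is the orthogonal projection onto $\operatorname{col}(P\Gamma\Pi)$. Since $T^TH=(PT)^TH$,
$$\|H-T^TH\|_F\le\|H-P\Gamma\Pi\|_F\le\|H-P\Gamma\|_F+\|P\Gamma(I-\Pi)\|_F .$$
Taking the trace on the range of $I-\Pi$ gives $(\ell^2-1)\|P\Gamma(I-\Pi)\|_F^2\le\|(I-P)\Gamma\|_F^2$. ∎

*Proof of Theorem 2:* The hypothesis gives $\rho B\ge rMmN\log N$ and $\rho B'\ge N^2$. An epoch has length
$$2mB\sum_{b\le L}b^4+2B'\le C\big(mB\sqrt{M/k}+B'\big)\le\frac{C\sigma^2d(Nk)}{\rho\varepsilon^2}=\frac{C\varepsilon}\alpha.\tag{11}$$
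Condition on the past at the first time $t_0$ of an epoch. Let $H=X_{t_0}-\hat X$, which has rank at most $2r$.

*Step 1: Rounding.* The state consists of the old and new arrays $Y$, the array $W$, and two factors of $\hat X$. The last average of the epoch reuses the space of $Y$. The matrices $Q$ and $\hat V$ are functions of the stored arrays. In all, at most $4Nk$ numbers are stored.

For this step, choose units with $\alpha=1$, and put $\Phi=N(R+\sigma)/\rho$. The hypothesis implies $1\le\varepsilon\le\sigma$. Round every stored number toward zero, to the grid $h\mathbb Z\cap[-1/h,1/h]$.

Suppose that an accumulator receives $n$ increments of total absolute value $\Sigma$. Its value is at most $\Sigma$ in modulus, and its error is at most
$$nh+2\Sigma\,1\{\Sigma>1/h\}\le nh+2h\Sigma^2.$$
Here $n\le C\Phi$, and the eighth moment of $\Sigma$ is at most $\Phi^C$, uniformly in $h$. Also $1/\tau_b\le\Phi^C$ for the thresholds $\tau_b$ defined below.

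Take $h=\Phi^{-C'}$ with $C'$ large. The rounding errors then contribute at most $\alpha\le\varepsilon$ in total to the error bounds below, and the memory is at most $Nkw$ bits.

*Step 2: Initialization.* Put $\ell_b=C_32^{L-b}$, with $C_3\ge2$. Then $\ell_b\le C\sqrt{M/k}\le C\sqrt{M/r}$. Let $Y_b$ be the stored array after stage $b$, and put $e_b=e(\operatorname{col}\operatorname{orth}(Y_b),\ell_b)$.

Since $k\ge2\operatorname{rank}H$, the Gaussian singular value bounds show that, for an absolute $C_3$, the matrix $T=Y_0(PY_0)^\dagger$ satisfies $PT=P$ and $\|T\|_2\le\ell_0$ with probability at least $0.999$. For bounded $k$ this uses only that a Gaussian matrix has full rank almost surely. On this event $e_0=0$.

*Step 3: One stage.* Condition on the past at the start of stage $b$. Let $T$ attain $e_{b-1}$ and have rank at most $2r$. Write $\ell=\ell_{b-1}$ and
$$\eta^2=\frac{\sigma^2}{\rho b^4B},\qquad\tau=\tau_b=\eta\sqrt{Mm},\qquad\delta=\delta_b=m\Big(4\alpha Bb^5+\frac{\|H\|_F}{\sqrt{\rho B}}\Big).$$
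The choice of $m$ gives
$$\eta\sqrt{M/m}\le\tau,\qquad\eta\sqrt N\le m\tau,\qquad\eta^2\sqrt{MN/m}\le\tau^2.\tag{12}$$

Write the averages of $\Delta_t$ over the two windows of pair $j$ as $H+D_j+Z_j$ and $H+D_j'+Z_j'$. Here $Z_j,Z_j'$ are the averages of $\rho^{-1}J_t\odot E_t$. Each has i.i.d. centered entries of variance $\eta^2$ and is independent of everything before its window.

Let $O_j$ be the value of $X_t-X_{t_0}$ at the first time of pair $j$. The difference $D_j-O_j$ consists of the drift within the pair and an average of the martingale differences $(\rho^{-1}J_t-\mathbf 1)\odot(X_t-\hat X)$. The same holds for $D_j'-O_j$. Since $\rho B\ge m^2$,
$$\|O_j\|_F\le\delta,\qquad\|D_j-O_j\|_{L^2},\ \|D_j'-O_j\|_{L^2}\le\delta/m.\tag{13}$$

Use bold letters for normalized concatenations, such as $\mathbf Z=m^{-1/2}[Z_1,\dots,Z_m]$ and $\mathbf H=m^{-1/2}[H,\dots,H]$. Then $\mathbf H\mathbf H^T=HH^T$. Let $\Pi$ project onto the row space of $\mathbf H$. We have
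$$\mathbb E\|Z_j\|_2^2\le C\eta^2N,\qquad\mathbb E\|\mathbf Z\Pi\|_2^2=\mathbb E\|\mathbf Z'\Pi\|_2^2\le C\eta^2M/m\le C\tau^2.\tag{14}$$
To see this, condition on the masks, so that the entries are independent Gaussians. Raising all variances to the largest one can only increase these expectations. The largest sampling count in a window has mean at most $C\rho b^4B$, so (14) follows from the Gaussian norm bound.

Put $\mathbf H'=\mathbf H+\mathbf D'+\mathbf Z'\Pi$ and $K=(\mathbf H+\mathbf D+\mathbf Z\Pi)^TT$. Let $\Xi$ be the rounding error in $Y_b$. Expanding the product computed by the algorithm gives
$$Y_bQ^TT=\mathbf H'K+\mathcal ET+\Xi Q^TT,$$
$$\mathcal E=\mathbf D'(I-\Pi)\mathbf Z^T+\mathbf Z'(I-\Pi)(\mathbf D+\mathbf Z)^T.$$

Let $K_\tau^\dagger$ invert only those singular values of $K$ that exceed $\tau$. Then $KK_\tau^\dagger$ is an orthogonal projection. Since $\operatorname{rank}K\le2r$,
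$$\|\mathbf H(I-KK_\tau^\dagger)\|_F\le\|\mathbf H-K^T\|_F+\tau\sqrt{2r}.$$
Apply Lemma 3 to $\mathbf H$ and $\Gamma=Y_bQ^TTK_\tau^\dagger$, with parameter $\ell_b=\ell/2$. This yields
$$\begin{aligned}e_b\le{}&e_{b-1}+\tau\sqrt{2r}+\|T^T(\mathbf D+\mathbf Z\Pi)\|_F+2\|\mathbf D'+\mathbf Z'\Pi\|_F\\&+\tau^{-1}\big(\|P\mathcal ET\|_F+4\ell^{-1}\|\mathcal ET\|_F+2\ell\|\Xi\|_F\big).\end{aligned}\tag{15}$$

By (13), $\|\mathbf D\|_{L^2}$ and $\|\mathbf D'\|_{L^2}$ are at most $2\delta$. Also $\|T^T\mathbf Z\Pi\|_{L^2}\le2r\ell\eta/\sqrt m$ and $\|\mathbf Z'\Pi\|_{L^2}\le\eta\sqrt{2rM/m}$. Both of these are at most $C\tau\sqrt r$.

To bound $\mathcal E$, let $P'$ be either $P$ or $I$, and let $p$ be its rank. Split $P'\mathcal ET$ into the following terms, and use (12)–(14).

- The sum $m^{-1}\sum_jP'O_jZ_j^TT$ consists of martingale differences. Its $L^2$ norm is at most $\eta\delta\ell\sqrt{2r/m}\le C\ell\tau\delta$.
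- The sum $m^{-1}\sum_jP'(D_j'-O_j)Z_j^TT$ is the term through which the drift can exploit stored noise. By Cauchy–Schwarz, its expected norm is at most $C\ell(\delta/m)\eta\sqrt N\le C\ell\tau\delta$.
- The sum $m^{-1}\sum_jP'Z_j'(D_j+Z_j)^TT$ consists of martingale differences. Its $L^2$ norm is at most $\ell\eta\sqrt{p/m}\,(2\delta+\eta\sqrt{2rN})\le C\ell\tau(\delta+\tau\sqrt{pr/M})$.
- The terms $P'\mathbf D'\Pi\mathbf Z^TT$ and $P'\mathbf Z'\Pi\mathbf D^TT$ have expected norms at most $C\ell\tau\delta$.
- The term $P'\mathbf Z'\Pi\mathbf Z^TT$ has expected norm at most $C\ell\tau\eta\sqrt{pr/m}\le C\ell\tau^2\sqrt{pr/M}$.

Hence $\mathbb E\|P'\mathcal ET\|_F\le C\ell\tau(\delta+\tau\sqrt{pr/M})$. Substitute this into (15), with $p\le2r$ and with $p=M$, and recall that $\ell\le C\sqrt{M/r}$. Apart from rounding, the result is
$$\mathbb Ee_b\le e_{b-1}+C(\tau_b\sqrt r+\ell_b\delta_b).$$

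Now $\tau_b\sqrt r\le\varepsilon/b^2$. By (11) and the lower bound on $\rho B$,
$$\sum_b\ell_b\delta_b\le Cm\sqrt{M/k}\,\Big(\alpha B+\frac{\|H\|_F}{\sqrt{\rho B}}\Big)\le C\varepsilon+o(1)\|H\|_F .$$
Therefore $\mathbb E[e_L\,1\{e_0=0\}]\le C\varepsilon+o(1)\|H\|_F$.

*Step 4: The update.* In each of the last two windows, the average of $\Delta_t$ has the form $H+D+Z$. As in (13) and (14), $\|D\|_{L^2}\le C\varepsilon+o(1)\|H\|_F$ and $r\,\mathbb E\|Z\|_2^2\le C\varepsilon^2$.

Let $[W]$ be the best rank-$2r$ approximation of $W$. Its optimality gives
$$\|[W]-H^TQ\|_F^2\le2\langle W-H^TQ,\,[W]-H^TQ\rangle.$$
The matrix $[W]-H^TQ$ has rank at most $4r$. So, apart from rounding, its Frobenius norm is at most $4\sqrt r\|Z\|_2+2\|D\|_F$. By the definition of $e_L$,
$$\chi:=\|H(I-\hat V\hat V^T)\|_F\le e_L+C_3\|[W]-H^TQ\|_F .$$
Also $\chi\le\|H\|_F$ always. Hence
$$\mathbb E\chi^2\le\|H\|_F\,\mathbb E\chi\le\|H\|_F\big(C\varepsilon+(0.001+o(1))\|H\|_F\big)\le0.01\|H\|_F^2+C\varepsilon^2 .$$

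The correction added to $\hat X$ differs from $H\hat V\hat V^T$ by at most $C\varepsilon+o(1)\|H\|_F$ in $L^2$. The map $\operatorname{proj}$ at most doubles the distance to the feasible matrix $X_{t_0}$. By (11), the target moves by at most $C\varepsilon$ during the epoch. The error at the start of the next epoch therefore has conditional $L^2$ norm at most $\frac12\|H\|_F+C\varepsilon$.

The initial error is at most $R$. After $j$ complete epochs, and throughout the next one, the $L^2$ error is thus at most $2^{-j}R+C\varepsilon$. Together with (11), this proves the theorem. ∎
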